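\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{Minimizing the value at risk on a single machine --\\ a short proof of inapproximability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper deals with scheduling unit-time jobs with uncertain due dates on a single machine. The input lists an arbitrary number of due date scenarios with their probabilities, and a schedule with the smallest value at risk (VaR) is sought. The cost is the maximum tardiness, the total tardiness or the number of late jobs. Kasperski and Zieli\'nski proved that, for every fixed level $\alpha\in(0,1)$, these three problems are strongly NP-hard and, unless P=NP, cannot be approximated in polynomial time within any ratio. A simpler proof of their theorem is given. It is a reduction from \textsc{Clique}, with one job per vertex, whose correctness follows from a single identity. The proof also shows that two distinct due date values are enough.
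\end{abstract}

\section{Introduction}

A schedule often has to be fixed before the due dates of the jobs are known. A common model of this situation lists the possible realizations of the data, called \emph{scenarios}. The robust approach then judges a schedule by its worst scenario (see, e.g.,~\cite{KY97}). When the scenarios come with probabilities, one may instead disregard the worst outcomes, up to a total probability of $1-\alpha$, and judge the schedule by the largest cost that remains. This quantity is the \emph{value at risk} (VaR) at level~$\alpha$. Methods of minimizing it on a single machine were developed in~\cite{ABN17}.

The complexity of this model was investigated by Kasperski and Zieli\'nski~\cite{KZ17}. Their strongest negative result, \cite[Theorem~3]{KZ17}, concerns unit processing times and due date scenarios whose number is a part of the input. It says that, for every fixed $\alpha\in(0,1)$, minimizing the VaR of the maximum tardiness, of the total tardiness or of the number of late jobs is strongly NP-hard, and admits no approximation ratio unless P=NP. Their proof, which is the simplest one known to us, extends their earlier argument for the median of the maximum tardiness~\cite[Theorem~1]{KZ16}. It starts from \textsc{Min 3-Sat} and gives each variable a pair of jobs and its own time window. One shows that a schedule which violates the windows has a late job under every clause scenario, and translates the remaining schedules into truth assignments. Then two probability distributions are constructed, depending on how $\alpha$ compares with the required fraction of unsatisfied clauses, and each is checked on yes- and no-instances.

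The aim of this paper is to prove the same theorem without these steps. We reduce from \textsc{Clique} and let the jobs be the vertices of the graph. The first $k$ jobs of \emph{any} schedule form a candidate clique, so no structure has to be forced on the schedules. All scenarios are given by one rule, and one formula for the probabilities serves all levels~$\alpha$. The only outside fact used is the NP-completeness of \textsc{Clique}. As a by-product, the instances contain just two distinct due date values, whereas in~\cite{KZ16,KZ17} the number of these values grows with the number of jobs.

The ingredients of the reduction have been used before. The closest idea is due to Luedtke, Ahmed and Nemhauser~\cite{LAN10}, who reduced \textsc{Clique} to linear programming with a probabilistic constraint by turning each edge into a scenario. Forcing a clique to be processed before a due date is classical in scheduling with precedence constraints (see \textsc{Minimum Tardiness Sequencing} in~\cite{GJ79}). Two due date values encode the choice of a subset in~\cite[Theorem~6]{KZ17}, for the minmax criterion, and dummy scenarios are used to shift a quantile in~\cite{KZ16,KZ17}. Our contribution is to combine these ideas into a direct proof.

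Sections~\ref{sec:risk} and~\ref{sec:form} define the criterion and the problems. The theorem is stated and proved in Section~\ref{sec:neg}, and Section~\ref{sec:concl} points out a limit of the method.

\section{The risk criterion}
\label{sec:risk}

Let $\mathrm{Y}$ be a random variable with finitely many values, all of them nonnegative. Its \emph{value at risk} at level $\alpha\in(0,1)$ is
$$
\mathbf{VaR}_\alpha[\mathrm{Y}]=\min\{t:\Pr[\mathrm{Y}\leq t]\geq\alpha\}.
$$
No negative $t$ satisfies the condition in braces. Hence $\mathbf{VaR}_\alpha[\mathrm{Y}]\geq 0$ and
\begin{equation}
\label{eq:zero}
\mathbf{VaR}_\alpha[\mathrm{Y}]=0 \iff \Pr[\mathrm{Y}=0]\geq\alpha .
\end{equation}

\section{Problem formulation}
\label{sec:form}

A set $J$ of $n$ jobs, each of processing time $p_j=1$, is to be processed on one machine. A \emph{schedule}~$\pi$ is a permutation of $J$, so the completion time $C_j(\pi)\in\{1,\dots,n\}$ of job~$j$ is its position in~$\pi$. The input contains an explicitly listed \emph{scenario set}~$\mathcal{U}$. Each scenario $\xi\in\mathcal{U}$ has a probability $\Pr[\xi]>0$ and assigns a due date $d_j(\xi)$ to every job~$j$. Job~$j$ is \emph{late} in $\pi$ under $\xi$ if $C_j(\pi)>d_j(\xi)$, and its \emph{tardiness} is $\max\{0,C_j(\pi)-d_j(\xi)\}$.

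The cost $f(\pi,\xi)$ is the maximum tardiness, the total tardiness or the number of late jobs. The underlying deterministic problem $\mathcal{P}$ is then denoted by $1|p_j=1|T_{\max}$, $1|p_j=1|\sum T_j$ or $1|p_j=1|\sum U_j$, respectively. All that we need about these costs is that they are nonnegative and vanish exactly when no job is late. We write $\mathrm{F}(\pi)$ for the cost of $\pi$ under a random scenario. The problem $\textsc{Min-VaR}_\alpha~\mathcal{P}$ asks for a schedule minimizing $\mathbf{VaR}_\alpha[\mathrm{F}(\pi)]$.

The level $\alpha$ is a constant. If it is irrational, then we allow probabilities of the form $u+v\alpha$ with rational $u$ and $v$, as these occur in the proof in~\cite{KZ17}. Remark~\ref{rem:irr} shows how to do without them. A problem is \emph{not at all approximable} if, unless P=NP, no polynomial time algorithm always returns a solution of value at most $\rho$ times the optimum, even if the finite ratio $\rho$ may depend on the instance.

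\section{The negative complexity result}
\label{sec:neg}

Apart from its last sentence, the following statement is \cite[Theorem~3]{KZ17}.

\begin{thm}
\label{thm:main}
Fix $\alpha\in(0,1)$ and let $\mathcal{P}$ be $1|p_j=1|T_{\max}$, $1|p_j=1|\sum T_j$ or $1|p_j=1|\sum U_j$. If the number of due date scenarios is a part of the input, then $\textsc{Min-VaR}_\alpha~\mathcal{P}$ is strongly NP-hard and not at all approximable. This holds even for instances with only two distinct due date values.
\end{thm}

\begin{proof}
In the NP-complete \textsc{Clique} problem~\cite{K72} we ask whether a simple graph $G=(V,E)$ on $n$ vertices has $k$ pairwise adjacent vertices. We can assume that $2\leq k<n$, as the other instances are trivial.

Let $J=V$. For $S\subseteq V$, let $\xi_S$ be the scenario under which the jobs in $S$ have due date~$k$ and all other jobs have due date~$n$. Fix an integer constant $c\geq 1/\min\{\alpha,1-\alpha\}$, and put $\epsilon=1/(cn^2)$ and $q=\binom{k}{2}$. The set $\mathcal{U}$ consists of $\xi_\emptyset$, $\xi_V$ and one scenario $\xi_e$ for each edge $e\in E$ (see Table~\ref{tab:ex}), with
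$$
\Pr[\xi_e]=\epsilon,\qquad
\Pr[\xi_\emptyset]=\alpha-q\epsilon,\qquad
\Pr[\xi_V]=1-\alpha-(|E|-q)\epsilon .
$$
These probabilities sum to~1. They are positive, because $q,|E|<n^2$ and $n^2\epsilon\leq\min\{\alpha,1-\alpha\}$.

Take any schedule $\pi$. Let $A$ be the set of its first $k$ jobs and let $m(A)$ be the number of edges contained in~$A$. The jobs late under $\xi_S$ are exactly those in $S\setminus A$, so $f(\pi,\xi_S)=0$ if and only if $S\subseteq A$. This inclusion holds for $\emptyset$ and for $m(A)$ edges, and it fails for~$V$. Therefore
\begin{equation}
\label{eq:key}
\Pr[\mathrm{F}(\pi)=0]=\alpha-\bigl(q-m(A)\bigr)\epsilon .
\end{equation}
Since $q-m(A)$ is the number of nonadjacent pairs in $A$, we get from~(\ref{eq:zero}) that
\begin{equation}
\label{eq:iff}
\mathbf{VaR}_\alpha[\mathrm{F}(\pi)]=0 \iff A \text{ is a clique.}
\end{equation}
Any $k$ jobs can be processed first, so the optimal value is~0 exactly when $G$ has a clique of size~$k$. In that case an exact algorithm, or one with any finite ratio, must return a schedule of value~0. We can thus solve \textsc{Clique} by inspecting the first $k$ jobs of the schedule returned. The instance is built in polynomial time and is written with integers of magnitude $O(n^2)$, so the NP-hardness is strong.
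\end{proof}

\begin{table}[ht]
\centering
\caption{Due dates and probabilities for the graph with edges $12$, $13$, $23$, $34$, when $k=3$, $\alpha=\frac12$ and $c=2$. Schedule $(1,2,3,4)$ starts with a triangle and has cost~0 with probability $\frac{16}{32}=\alpha$. For schedule $(1,3,4,2)$ this probability is only $\frac{15}{32}$.}
\label{tab:ex}
\medskip
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|c|cccc|c}
job & $\xi_\emptyset$ & $\xi_{12}$ & $\xi_{13}$ & $\xi_{23}$ & $\xi_{34}$ & $\xi_V$\\ \hline
1 & 4 & 3 & 3 & 4 & 4 & 3\\
2 & 4 & 3 & 4 & 3 & 4 & 3\\
3 & 4 & 4 & 3 & 3 & 3 & 3\\
4 & 4 & 4 & 4 & 4 & 3 & 3\\ \hline
$\Pr$ & $\frac{13}{32}$ & $\frac{1}{32}$ & $\frac{1}{32}$ & $\frac{1}{32}$ & $\frac{1}{32}$ & $\frac{15}{32}$
\end{tabular}
\end{table}

The number of due date values in Theorem~\ref{thm:main} cannot be lowered, since with a single value all schedules have the same cost.

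\begin{rem}
\label{rem:irr}
For rational $\alpha$ all probabilities in the proof are rational. If $\alpha$ is irrational and only rational input is admitted, then the theorem holds by a Turing reduction. Round $\Pr[\xi_\emptyset]$ up to a multiple of~$\epsilon$ at the expense of $\Pr[\xi_V]$, which is at least $(n^2-|E|+q)\epsilon>\epsilon$. This adds less than $\epsilon$ to the right-hand side of~(\ref{eq:key}), so~(\ref{eq:iff}) remains true. The rounded value need not be computed. We run the algorithm for each of the fewer than $cn^2$ ways of splitting $1-|E|\epsilon$ between $\xi_\emptyset$ and $\xi_V$ in positive multiples of~$\epsilon$, and answer yes if one of the schedules returned starts with a clique of size~$k$.
\end{rem}

\section{Conclusions and open problems}
\label{sec:concl}

We have given a short proof of \cite[Theorem~3]{KZ17}. For unit-time jobs and two due date values, reaching a value at risk of zero is already as hard as choosing $k$ vertices of a graph that span $\binom{k}{2}$ edges.

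Like the original one, this proof depends on the due dates being uncertain. Suppose that only the processing times are uncertain and there are no precedence constraints. Then the order of nondecreasing due dates minimizes the maximum tardiness under all scenarios at once (see, e.g.,~\cite{B07}), so for our three costs it is easy to decide whether the optimal value is zero. It is conjectured in~\cite{KZ17} that the lower bounds for VaR with uncertain processing times can be improved. This needs a different argument, and we have not addressed it here.

\begin{thebibliography}{9}

\bibitem{ABN17}
S.~Atakan, K.~B\"ulb\"ul, and N.~Noyan.
\newblock Minimizing value-at-risk in single-machine scheduling.
\newblock {\em Annals of Operations Research}, 248:25--73, 2017.

\bibitem{B07}
P.~Brucker.
\newblock {\em Scheduling Algorithms}.
\newblock Springer, 5th edition, 2007.

\bibitem{GJ79}
M.~R. Garey and D.~S. Johnson.
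\newblock {\em Computers and Intractability: A Guide to the Theory of NP-Completeness}.
\newblock W.~H. Freeman, 1979.

\bibitem{K72}
R.~M. Karp.
\newblock Reducibility among combinatorial problems.
\newblock In {\em Complexity of Computer Computations}, pages 85--103. Plenum Press, 1972.

\bibitem{KZ16}
A.~Kasperski and P.~Zieli\'nski.
\newblock Single machine scheduling problems with uncertain parameters and the {OWA} criterion.
\newblock {\em Journal of Scheduling}, 19:177--190, 2016. arXiv:1405.5371.

\bibitem{KZ17}
A.~Kasperski and P.~Zieli\'nski.
\newblock Risk averse single machine scheduling -- complexity and approximation.
\newblock arXiv:1712.03371, 2017.

\bibitem{KY97}
P.~Kouvelis and G.~Yu.
\newblock {\em Robust Discrete Optimization and Its Applications}.
\newblock Kluwer Academic Publishers, 1997.

\bibitem{LAN10}
J.~Luedtke, S.~Ahmed, and G.~L. Nemhauser.
\newblock An integer programming approach for linear programs with probabilistic constraints.
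\newblock {\em Mathematical Programming}, 122:247--272, 2010.

\end{thebibliography}

\end{document}
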